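\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}
{\begin{trivlist}\item[]{{\sc Proof.}}}{\hfill$\Box$\end{trivlist}}

\begin{document}
\title{Nearly tight bounds for the optimal control of the Hegselmann--Krause dynamics in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{center}
\small Keywords: opinion dynamics, Hegselmann--Krause model, strategic agents, convergence time\\
MSC: 91D30, 93C55, 39A60, 60G42
\end{center}
\noindent\rule{\textwidth}{0.3mm}

\begin{abstract}
\noindent
How fast can $m$ strategic agents, who choose their opinions freely, make a Hegselmann--Krause system of $n$ agents converge? We show that for opinions in the plane, under any norm, the worst-case answer is $(n/m)^{2+o(1)}$ as $n/m\to\infty$. In particular, one strategic agent reduces the worst-case convergence time in the plane from $\Omega(n^3)$ to $n^{2+o(1)}$, and this exponent is best possible. The lower bound holds in every dimension $d\ge2$. For fixed $d\ge3$ we match it, up to a squared logarithm, provided that $m$ is at least a sufficiently large constant times $\sqrt n$.
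\end{abstract}
\noindent\rule{\textwidth}{0.3mm}

\section{Introduction}

In the bounded confidence model of Hegselmann and Krause \cite{HK}, each of $n$ agents repeatedly replaces its opinion, a point of $\mathbb{R}^d$, by the mean of all opinions within distance $1$. The coordinates stand for $d$ issues that are debated together.

Much work has gone into bounding the number of steps until the opinions stop changing. On the line it is $O(n^3)$ \cite{BBCN,MT}, and the lower bound $\Omega(n^2)$ of \cite{WH} was recently raised to $\Omega(n^3)$ in \cite{YG}. This lower bound carries over to every normed space. For the Euclidean norm in higher dimensions, the polynomial upper bound of \cite{BBCN} was improved to $O(n^8)$ in \cite{EB} and to $O(n^4)$ in \cite{Mar}. The proofs of these upper bounds use an energy function that is tied to the Euclidean norm.

A second line of research asks how the dynamics can be steered. Leaders in continuous time are studied e.g.\ in \cite{WCB,PP}. For the discrete model, \cite{campaign} introduced \emph{strategic} agents, who may announce any opinion at any time. Kurz \cite{Kurz} posed the problem of minimizing the convergence time with $m$ such agents. On the line, with about $n^\alpha$ strategic agents, he proved the worst-case bounds $\Omega(n^{(2-2\alpha)/3})$ and $O(n^{2-2\alpha})$. He also asked about higher dimensions, other norms, and the time needed to reach a consensus. For $d\ge2$ we know of no earlier upper bound that makes use of the control.

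Here we determine the exponent of this problem in the plane, for every norm and every number of strategic agents. Write $\nu=n/m\ge16$, and let $f_d(n,m)$ be the worst-case convergence time in dimension $d$ under optimal control. We prove that
\[
 c\,\frac{\nu^2}{\ln^2\nu}\le f_2(n,m)\le \nu^2e^{C(\ln\ln\nu)^2}
\]
with absolute constants $c,C>0$ (Theorems~\ref{thm_plane} and~\ref{thm_lower}). The lower bound holds for all $d\ge2$. In each fixed dimension we also show $f_d(n,m)\in O(\nu^2)$ when $m\ge C_d\sqrt n$ for a suitable constant $C_d$ (Theorem~\ref{thm_many}). The case of $d\ge3$ with fewer strategic agents remains open.

On the line a strategic agent can simply pull the leftmost opinion inwards. In the plane the boundary of a configuration is long, and a dent made at one place may disappear while the strategic agent works elsewhere. Moreover, the neighborhoods react to every intervention. We therefore use the classical representation of iterated averages by a Markov chain \cite{DeGroot}, run backwards in time. Its position is a martingale however the neighborhoods change, so it moves only diffusively. We construct a multiscale sweep that catches this martingale with nearly the best possible probability. The lower bound uses a weighted version of the regular polygon of \cite{BBCN}; the new point is that logarithmic weights protect it against every control. The idea of outnumbering agents locally, in order to separate or merge them, comes from \cite{Kurz}.

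Section~\ref{sec_model} fixes the model and provides two basic maneuvers. Section~\ref{sec_plane} contains the planar upper bound and the lower bound, and Section~\ref{sec_many} treats many strategic agents in any dimension. Open problems follow in Section~\ref{sec_conclusion}.

\section{The controlled dynamics in a normed space}
\label{sec_model}

Fix $d\ge2$ and a norm $\Vert\cdot\Vert$ on $\mathbb{R}^d$. Distances refer to this norm. There are $n$ non-strategic agents and $m$ strategic agents, where $1\le m\le n$, and we write $\nu=n/m$. Agent $i$ holds the opinion $x_i(t)\in\mathbb{R}^d$ at time $t\in\mathbb{N}_{\ge0}$. Its set of \emph{neighbors} $\mathcal{N}_i(t)$ consists of all agents $j$, of either kind, with $\Vert x_i(t)-x_j(t)\Vert\le1$. The strategic opinions are chosen freely, while each non-strategic agent obeys
\begin{equation}
 \label{eq_hk}
 x_i(t+1)=\frac{1}{|\mathcal{N}_i(t)|}\sum_{j\in\mathcal{N}_i(t)}x_j(t).
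\end{equation}
A strategic agent is \emph{parked} if it is out of reach of all non-strategic agents. Strategic agents that we do not place explicitly are parked.

\begin{definition}
A non-strategic agent is \emph{frozen} if all its non-strategic neighbors share its opinion. The \emph{convergence time} is the first time at which all non-strategic agents are frozen. We minimize it over all controls, and let $f_d(n,m)$ be the supremum of this minimum over all starting opinions.
\end{definition}

These are the definitions of \cite{Kurz}. The function $f_d$ depends on the norm, but all our constants, including the implied ones, depend at most on $d$.

By Auerbach's lemma \cite[Proposition 1.c.3]{LT}, there is a basis of unit vectors whose coordinate functionals have norm $1$. We use these coordinates, so that
\begin{equation}
 \label{eq_auerbach}
 \Vert v\Vert_\infty\le\Vert v\Vert\le\Vert v\Vert_1.
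\end{equation}
A set is \emph{$\rho$-separated} if its points have mutual distances at least $\rho$. By comparing volumes, a ball of radius $r$ contains at most $(1+2r/\rho)^d$ points of such a set. We write $\mu(g,r)$ for the current number of non-strategic agents within distance $r$ of a point $g$. The following facts are immediate from (\ref{eq_hk}), since any two neighbors of an agent are at most $2$ apart.

\begin{proposition}
\label{prop_basic}
A non-strategic agent moves by at most $1$ per step, and non-strategic agents with equal opinions never separate. If at least $19/20$ of the neighbors of a non-strategic agent are located at $g$, then its next opinion is within $0.1$ of $g$. The last statement also holds for each coordinate separately.
\end{proposition}

A \emph{box} is a product of $d$ compact intervals. A \emph{box partition} is a finite family of boxes, with mutual distances greater than $1$, that contains all non-strategic opinions. As long as each strategic agent is parked or lies in a box, every box keeps its non-strategic agents and the boxes evolve independently. If all sides of a box have length at most $1/d$, then by (\ref{eq_auerbach}) its agents agree after one more step.

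Our first maneuver cuts the system into boxes of moderate size.

\begin{lemma}
\label{lemma_cut}
In $d$ steps the strategic agents can produce a configuration that has a box partition with all sides of length $O(\nu)$.
\end{lemma}
\begin{proof}
We start with one large box and spend one step on each coordinate $\xi$. Put $q=81^d$ and $k=\lceil19q(1+19q)\nu\rceil$. Among the $k$ sets $10(j+k\mathbb{Z})$, $0\le j<k$, choose a set $Z$ such that at most $n/k$ non-strategic agents have $\xi$ at distance less than $5$ from $Z$.

Consider each box $B$ and each $c\in Z$ such that both hyperplanes $\xi=c\pm0.9$ meet $B$. Choose maximal $0.1$-separated subsets $G^\pm$ of these two sections of $B$. Place $19\mu(g,2)$ strategic agents at each $g\in G^-$, and $19(1+19q)\mu(g,4)$ at each $g\in G^+$. All chosen points together form a $0.1$-separated set, so we use at most $19(1+19q)q\,n/k\le m$ strategic agents.

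An agent within distance $1$ of $g\in G^+$ has at most $\mu(g,4)$ non-strategic neighbors and at most $19q\mu(g,4)$ strategic neighbors on $G^-$. By Proposition~\ref{prop_basic}, it moves to $\xi\ge c+0.8$. Likewise, an agent within distance $1$ of $G^-$ but not of $G^+$ moves to $\xi\le c-0.8$. These cases cover all agents of $B$ with $|\xi-c|\le1.8$, and the others move by at most $1$. So we may remove the slab $|\xi-c|<0.8$ from $B$. The result is a box partition whose sides in direction $\xi$ are at most $10k+2$, and no other side has grown.
\end{proof}

It remains to shrink the boxes, which we do one coordinate at a time. The \emph{height} $h$ of a point of a box is the amount by which this coordinate exceeds its minimum on the box. Given $0<\eta\le\frac12$, a control is \emph{admissible} if each strategic agent is parked or lies in a box at height at least $\eta$. We only work on boxes whose side in this direction is at least $\eta$. To \emph{lift} a point means to replace its height $h$ by $\max\{h,\eta\}$.

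\begin{lemma}
\label{lemma_cover}
Let $G$ be a $\frac12$-separated set of at most $m/2$ non-strategic opinions, and let at most $\mu$ non-strategic agents lie within distance $2$ of $G$. There is an admissible placement such that, for every non-strategic agent within distance $\frac12$ of $G$, the strategic agents form a fraction of at least $m/(m+2\cdot9^d\mu)$ of its neighbors.
\end{lemma}
\begin{proof}
Place $\lceil m\mu(g,2)/(2\cdot9^d\mu)\rceil$ strategic agents at the lift of each $g\in G$. Since $\sum_g\mu(g,2)\le9^d\mu$, this takes at most $m/2+|G|\le m$ agents. An agent within $\frac12$ of $g$ is within $1$ of the lift of $g$, and it has at most $\mu(g,2)$ non-strategic neighbors.
\end{proof}

\section{Lowering the convergence time in the plane}
\label{sec_plane}

Let $d=2$, and suppose for now that all non-strategic agents lie in one box $B$. We describe points by their height $h$ and their other coordinate $\xi$, and write $x_i(t)=(\xi_i(t),h_i(t))$.

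Fix an admissible control, and hence the whole evolution. The \emph{backward walk} from a non-strategic agent at time $T$ is the following Markov chain. If it is at the non-strategic agent $j$ at time $t$, then at time $t-1$ it is at a uniformly chosen member of $\mathcal{N}_j(t-1)$. Let $Y_t$ be the opinion, at time $t$, of the agent visited at time $t$. On reaching a strategic agent the walk stops, and $Y$ stays constant. We say that the walk is \emph{caught} at time $t$ if $h(Y_t)\ge\eta$. In particular, it is caught when it reaches a strategic agent.

By (\ref{eq_hk}), the sequence $Y_T,Y_{T-1},\dots$ is a martingale. Heights are non-negative, so optional stopping gives, for the walk from agent $i$,
\begin{equation}
 \label{eq_height}
 h_i(T)\ge\eta\cdot\mathbb{P}(\text{the walk is caught}).
\end{equation}
The $\xi$-coordinates of the neighbors of an agent lie in an interval of length $2$. Hence each step of $\xi(Y)$ has conditional variance at most $1$, and
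\begin{equation}
 \label{eq_diffusive}
 \mathbb{P}\bigl(|\xi(Y_t)-\xi(Y_T)|>r\bigr)\le(T-t)/r^2.
\end{equation}

\begin{definition}
Let $\tau\in\mathbb{N}$, $0<\ell\le\tau$, $0<p\le1$ and $\kappa>0$. We call $(\ell,\tau,p,\kappa)$ \emph{feasible} if, for every configuration in $B$ at time $0$ and every closed interval $I$ of length $\ell$, there is an admissible control with the following property. Each backward walk that starts at time $\tau$ with $\xi(Y_\tau)\in I$ is caught with probability at least $\min\{p,\kappa/\mu\}$. Here $\mu$ is the number of non-strategic agents with $\xi_i(0)$ within distance $2\tau$ of $I$.
\end{definition}

If $\mu=0$ there is no such walk, and we read $\kappa/0$ as $\infty$. Short intervals are easy to handle when enough strategic agents are available.

\begin{lemma}
\label{lemma_team}
If $\ell\ge3$ is an integer and $m\ge126\ell$, then $(\ell,\ell,\frac12,\frac{m}{324})$ is feasible.
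\end{lemma}
\begin{proof}
Wait until time $\ell-1$. Let $G$ be a maximal $\frac12$-separated subset of the non-strategic opinions with $h\le2$ and with $\xi$ within $1$ of $I$. Its points are at least $\frac14$ apart in the maximum norm, so $|G|\le9(4\ell+9)\le m/2$. Every non-strategic agent within distance $2$ of $G$ is counted by $\mu$. Apply Lemma~\ref{lemma_cover}. A walk that is not caught at time $\ell$ starts at an agent that was within $\frac12$ of $G$. It is therefore caught at time $\ell-1$ with probability at least $m/(m+162\mu)\ge\min\{\frac12,\frac{m}{324\mu}\}$.
\end{proof}

A single strategic agent has to sweep the interval instead. This needs care, because the walk could pass it by visiting only agents that have just arrived from outside its range. We show that such an escape is unlikely to last for more than logarithmically many steps.

\begin{lemma}
\label{lemma_sweep}
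Let $L=\lceil\log_2n\rceil+3$ and $\eta=1/(100L)$, and let $\ell\ge6/\eta$ be an integer. Then $(\ell,3\ell/\eta,1,\frac18)$ is feasible using one strategic agent.
\end{lemma}
\begin{proof}
Write $I=[a,a+\ell]$, $\tau=3\ell/\eta$ and $z_t=a-2\ell+1+\eta t$. At time $t$ we place the strategic agent at the point of $B$ of height $\eta$ whose $\xi$-coordinate is nearest to $z_t$. Call an agent $i$ \emph{hidden} at time $t\ge1$ if it is non-strategic and
\[
 h_i(t-1)<\eta,\qquad|\xi_i(t-1)-z_{t-1}|>1-\eta.
\]
A non-strategic agent that is not hidden at time $t$ has a neighbor of height at least $\eta$ at time $t-1$: either itself or, by (\ref{eq_auerbach}), the strategic agent. The walk moves by at most $2$ per step and the non-strategic agents by at most $1$, so $\mu$ counts every non-strategic agent that the walk can visit. Thus a walk that is not hidden at some time $t\ge1$ is caught with conditional probability at least $1/(\mu+1)\ge1/(2\mu)$. It suffices to show that such a time occurs with probability at least $\frac14$.

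Put $U_t=\xi(Y_t)-z_t$. Conditionally on the walk being at a given hidden agent at time $t$, we have
\begin{equation}
 \label{eq_sides}
 \mathbb{E}\,U_{t-1}=U_t+\eta,\quad\text{and either $U_{t-1}<\eta$ surely or $U_{t-1}>-\eta$ surely.}
\end{equation}

\emph{Step (1): The walk meets the sweep.} We have $U_\tau\le-1$ and $z_{L+1}\le a-\ell$. By (\ref{eq_diffusive}), $U_{L+1}\ge0$ with probability at least $1-\tau/\ell^2\ge\frac12$. If the walk is hidden at time $t$ and $U_t<-2\eta$, then (\ref{eq_sides}) forces $U_{t-1}<\eta$. So with probability at least $\frac12$ there is a time $t\ge L+1$ at which the walk is not hidden or $|U_t|\le2\eta$.

\emph{Step (2): Hidden agents near the sweep have many neighbors.} Let $H_s$ be the set of agents that are hidden at time $s$ and satisfy $|\xi_i(s)-z_s|\le\frac15$. We claim that
\begin{equation}
 \label{eq_hidden}
 \sum_{i\in H_s}\frac1{|\mathcal{N}_i(s-1)|}\le\frac12.
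\end{equation}
Put $u_j=\xi_j(s-1)-z_{s-1}$. For $i\in H_s$, the mean of $u_j$ over $\mathcal{N}_i(s-1)$ has absolute value at most $\frac15+\eta$. Suppose that exactly $k$ members of $H_s$ have $u_i>1-\eta$. They satisfy $u_i\le\frac65+\eta$ and $0\le h_i(s-1)<\eta$, so they are mutual neighbors at time $s-1$. For each of them, $u_j+\eta$ is positive on all its neighbors and exceeds $1$ on these $k$ agents. Hence $k/|\mathcal{N}_i(s-1)|\le\frac15+2\eta\le\frac14$, and together they contribute at most $\frac14$ to the sum. The members with $u_i<-1+\eta$ are treated symmetrically.

\emph{Step (3): The walk cannot stay hidden.} Condition on the walk up to a time $t\ge L+1$ with $|U_t|\le2\eta$. While the walk is hidden, (\ref{eq_sides}) shows that $|U|$ grows by at most $3\eta$ per step in conditional expectation. Stop as soon as the walk is not hidden, or $|U|>\frac15$, or time $t-L$ is reached. The stopped value of $|U|$ has expectation at most $2\eta+3\eta L\le\frac1{25}$, so it exceeds $\frac15$ with probability at most $\frac15$.

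If this does not happen and the walk is hidden at all times $t,\dots,t-L$, then it visits an agent $i_s\in H_s$ at each of these times $s$. A given such path has probability at most $\prod_{s=t-L+1}^{t-1}|\mathcal{N}_{i_s}(s-1)|^{-1}$. Summing with (\ref{eq_hidden}), and over at most $n$ choices of $i_{t-L}$, gives at most $n2^{-(L-1)}\le\frac14$. So the walk stays hidden at all these times with probability less than $\frac12$. Together with Step (1), this gives the required probability $\frac14$.
\end{proof}

One long sweep is inefficient, because it spends equal time on crowded and on sparse places. The next lemma distributes the time according to the current numbers of agents. It multiplies both the duration $\tau$ and the strength $\kappa$ by roughly $J$.

\begin{lemma}
\label{lemma_amplify}
If $(\ell,\tau,p,\kappa)$ is feasible and $J$ is a positive integer with $72J\tau\le\ell^2$, then
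\[
 \left(\frac{J\ell}{3},\ 2J\tau,\ \frac p3,\ \frac{\kappa J\ell}{48\tau(1+\ln J)}\right)
\]
is feasible.
\end{lemma}
\begin{proof}
Divide the given interval $I$ into $J$ pieces of length $\ell/3$, and let $I_j$ be the interval of length $\ell$ concentric with the $j$th piece. Divide the time into $2J$ slots of $\tau$ steps. Let $\mu\ge1$ count the non-strategic agents that start with $\xi$ within $4J\tau$ of $I$. At the beginning of a slot, let $\mu_j$ count those with $\xi$ currently within $2\tau$ of $I_j$. Each of the latter is counted by $\mu$, and it is counted for at most $4+12\tau/\ell$ indices $j$. Thus
\[
 \sum_j\mu_j\le W:=16\tau\mu/\ell.
\]

Give each index the initial \emph{deficit}
\[
 q=\min\left\{p,\frac{\kappa J}{W(1+\ln J)}\right\}.
\]
In each slot choose, among the indices with positive deficit, one with the smallest $\mu_j$. Apply the control for $I_j$, and reduce the deficit of $j$ by $\kappa/\mu_j$, or to zero if it is smaller than that. If no deficit is left, wait.

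We claim that all deficits vanish within the $2J$ slots. At most $J$ slots reduce a deficit to zero. Consider any other slot, with total deficit $\Delta>0$. At least $\max\{1,\Delta/q\}$ indices have positive deficit, so $\Delta$ drops by at least $(\kappa/W)\max\{1,\Delta/q\}$. The number of these slots is therefore at most
\[
 \frac W\kappa\int_0^{Jq}\frac{du}{\max\{1,u/q\}}=\frac{Wq}{\kappa}(1+\ln J)\le J,
\]
which proves the claim.

Now take a walk that starts in the $j$th piece at time $2J\tau$, and let $\pi$ be the probability that it is caught. Consider a slot that ends at time $t$ and reduces the deficit of $j$ by $\gamma\le\min\{p,\kappa/\mu_j\}$. By (\ref{eq_diffusive}), $\xi(Y_t)\notin I_j$ has probability at most $18J\tau/\ell^2\le\frac14$. So with probability at least $\frac34-\pi$ the walk is not caught at any time $\ge t$ and has $\xi(Y_t)\in I_j$. By the Markov property, its first capture falls in $[t-\tau,t-1]$ with probability at least $\gamma(\frac34-\pi)$. These events are disjoint for different slots, and the reductions $\gamma$ add up to $q$. Hence $\pi\ge q(\frac34-\pi)$, and $q\le1$ gives $\pi\ge q/3$.
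\end{proof}

We may take $J$ to be a power of $\ell$, so doubly logarithmically many applications reach any length.

\begin{proposition}
\label{prop_box}
Let $R\ge16$, $n\le Rm$ and $1\le D\le R$. If all non-strategic opinions lie in a planar box with sides at most $D$, then a consensus can be forced within $DR\,e^{O((\ln\ln R)^2)}$ steps by strategic agents that are always parked or inside the box.
\end{proposition}
\begin{proof}
We may assume that $R$ is sufficiently large. Put $\lambda=\lceil\ln R\rceil$ and $\ell_0=\lambda^{26}<R$, and suppose that the box has height greater than $\frac12$. If $m\ge126\ell_0$, use Lemma~\ref{lemma_team} with $\eta=\frac12$. Otherwise $\ln n\in O(\lambda)$, and we use Lemma~\ref{lemma_sweep}. In both cases we obtain a feasible $(\ell_0,\tau_0,p_0,\kappa_0)$ with
\[
 \eta\ge\lambda^{-2},\qquad\tau_0\le\lambda^2\ell_0,\qquad p_0\ge\tfrac12,\qquad\kappa_0\ge m\lambda^{-27}.
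\]
While $\ell_k<R$, apply Lemma~\ref{lemma_amplify} with $J_k=\min\{\lfloor\sqrt{\ell_k}\rfloor,\lceil3R/\ell_k\rceil\}$. Except possibly in the last application, $\ell_{k+1}\ge\ell_k^{5/4}$. So the recursion ends after $K\le1+\log_{5/4}\lambda$ applications, with $R\le\ell_K\le2R$. Throughout,
\[
 \tau_k/\ell_k=6^k\tau_0/\ell_0\le\lambda^{11}.
\]
As $\sqrt{\ell_k}\ge\lambda^{13}$, this also verifies the hypothesis $72J_k\tau_k\le\ell_k^2$. Each application divides $\kappa_k/\ell_k$ by $16(\tau_k/\ell_k)(1+\ln J_k)\le\lambda^{13}$. Therefore
\[
 \tau_K\le2\lambda^{11}R,\qquad p_K\ge3^{-K}/2,\qquad\kappa_K\ge Rm\lambda^{-53-13K}\ge n\lambda^{-53-13K}.
\]

Choose $I$ to contain the whole $\xi$-range of the box. By (\ref{eq_height}), after $\tau_K$ steps all heights are at least $\eta\min\{p_K,\kappa_K/n\}\ge e^{-O(\ln^2\lambda)}$. Shorten the box by this amount, and repeat until its height is at most $\frac12$. Then exchange the two coordinates and do the same. One more step gives a consensus.
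\end{proof}

\begin{theorem}
\label{thm_plane}
There is an absolute constant $C$ such that, for every norm on $\mathbb{R}^2$ and all $n,m$ with $\nu=n/m\ge16$,
\[
 f_2(n,m)\le\nu^2e^{C(\ln\ln\nu)^2}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lemma_cut} and discard empty boxes. Repeatedly shrink each box to the bounding box of its agents, and split it wherever their values in one coordinate have a gap greater than $1$. This only changes the partition and takes no time. Afterwards a box with $\mu$ non-strategic agents has sides at most $\min\{\mu,O(\nu)\}$.

Give each box with $\mu>\nu$ its own $\lfloor\mu/\nu\rfloor\ge\mu/(2\nu)$ strategic agents. This uses at most $m$ of them. By Proposition~\ref{prop_box} with $R\in O(\nu)$, all these boxes reach a consensus in parallel within $\nu^2E$ steps, where $E=e^{O((\ln\ln\nu)^2)}$.

A box with $\mu\le\nu$ takes one strategic agent at most $\mu\nu E$ steps, by the same proposition with $D=\mu$ and $R=\nu$. Distribute these boxes greedily, so that each strategic agent is responsible for at most $2\nu$ non-strategic agents. After $2\nu^2E$ further steps every box is in consensus, and the system has converged.
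\end{proof}

Proposition~\ref{prop_box} also gives nearly tight bounds for the consensus time.

\begin{corollary}
Let $\nu\ge16$ and $2\le D\le\nu$. The worst-case optimal time to reach a consensus from a planar configuration of diameter at most $D$ lies between $D\nu/12$ and $D\nu\,e^{O((\ln\ln\nu)^2)}$.
\end{corollary}
\begin{proof}
For the upper bound take $R=\nu$. For the lower bound split the non-strategic agents into two groups of size at least $n/3$, located at two points at distance $D$. Until they become neighbors, each group moves by at most $3/\nu$ per step. This takes at least $(D-1)\nu/6$ steps.
\end{proof}

Next we show that the exponent in Theorem~\ref{thm_plane} cannot be lowered. The argument works in every dimension $d\ge2$.

\begin{theorem}
\label{thm_lower}
There is an absolute constant $c>0$ such that, for every $d\ge2$, every norm on $\mathbb{R}^d$ and all $n,m$ with $\nu=n/m\ge16$,
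\[
 f_d(n,m)\ge c\,\nu^2/\ln^2\nu.
\]
\end{theorem}
\begin{proof}
Put $k=\lceil3300\,m(1+\ln\nu)\rceil$ and $M=\lfloor n/k\rfloor\le\nu$. If $M<10$, then $\nu$ is bounded and $f_d(n,m)\ge1$ suffices. So let $M\ge10$.

By John's theorem \cite{John}, any two-dimensional subspace carries a Euclidean norm $|\cdot|$ with $|v|/\sqrt2\le\Vert v\Vert\le|v|$. In such a subspace take a regular $M$-gon centered at $0$, with Euclidean side $0.9$ and vertices $v_j$, $j\in\mathbb{Z}/M\mathbb{Z}$. Put a group of $k$ non-strategic agents at each vertex. Put the remaining ones so far away that they stay out of reach of the groups for $M^2$ steps. Let $y_j(t)$ be the opinion of group $j$ under an arbitrary control. We show by induction that for $t\le M^2/120$:
\begin{enumerate}
\item[(1)] consecutive groups have distinct opinions and are neighbors;
\item[(2)] no other two groups are neighbors;
\item[(3)] each strategic agent is a neighbor of at most $11$ groups.
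\end{enumerate}
Statement (1) implies the theorem.

Assume that these statements hold at all times $s<t$. Then $y(s+1)=Py(s)+u(s)$, where $(Py)_j=(y_{j-1}+y_j+y_{j+1})/3$. If group $j$ has $m_j$ strategic neighbors, then $\Vert u_j(s)\Vert\le2m_j/(3k)$. Hence $\sum_j\Vert u_j(s)\Vert\le11m/k$.

The circulant matrix $P$ has the eigenvalues $\theta_a=1-\frac43\sin^2(\pi a/M)$, and $1-|\theta_a|\ge\frac23\sin^2(\pi a/M)$. Its Fourier expansion gives
\begin{align*}
 \sum_{r\ge0}\max_{j,l}\bigl|(P^r)_{j+1,l}-(P^r)_{j,l}\bigr|
 &\le\frac1M\sum_{a=1}^{M-1}\frac{2\sin(\pi a/M)}{1-|\theta_a|}\\
 &\le\frac3M\sum_{a=1}^{M-1}\frac1{\sin(\pi a/M)}\le3(1+\ln M).
\end{align*}
We have $y(t)=\theta_1^tv+e$ with $e=\sum_{s<t}P^{t-1-s}u(s)$, and therefore
\[
 \Vert e_{j+1}-e_j\Vert\le33m(1+\ln M)/k\le0.01.
\]
Since $\theta_1^t\ge1-4\pi^2t/(3M^2)$, the regular polygon $\theta_1^tv$ has Euclidean side between $0.8$ and $0.9$. So consecutive groups are at distance between $0.5$ and $0.91$. Groups that are two places apart are at distance at least $1.6\cos(\pi/10)/\sqrt2-0.02>1$. Groups that are $r$ places apart, where $3\le r\le M/2$, are at distance at least
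\[
 \frac{0.8}{\sqrt2}\cdot\frac{\sin(\pi r/M)}{\sin(\pi/M)}-0.01r\ge\left(\frac{1.6}{\pi\sqrt2}-0.01\right)r\ge0.35r>1.
\]
This proves (1) and (2). Two groups with a common neighbor are at distance at most $2$, hence at most five places apart, which proves (3).
\end{proof}

\begin{corollary}
For every norm on the plane and each $\alpha\in[0,1)$ we have $f_2(n,\lceil n^\alpha\rceil)=n^{2-2\alpha+o(1)}$.
\end{corollary}

\section{Using many strategic agents in higher dimensions}
\label{sec_many}

If $m$ is a large multiple of $\sqrt n$, then no sweep is needed. Either the non-frozen agents occupy so few places that we can attend to all of them at once, or many of these places are sparse enough to force mergers.

\begin{lemma}
\label{lemma_merge}
Let $i$ and $j$ be non-strategic neighbors at time $t$ in a box $B$ of a box partition, and let $g_0=x_i(t)$. One can place $O(\mu(g_0,5))$ strategic agents in $B$, within distance $2.4$ of $g_0$, so that $x_i(t+2)=x_j(t+2)$. Here we assume that all other strategic agents are parked or lie in boxes at distance greater than $5$ from $g_0$ at time $t$, and that all strategic agents are parked at time $t+1$.
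\end{lemma}
\begin{proof}
Extend $g_0$ to a maximal $0.1$-separated subset $g_0,\dots,g_s$ of
\[
 \bigl\{x\in B:\Vert x-g_0\Vert\in[0,0.6]\cup[1.4,2.4]\bigr\}.
\]
Then $s<49^d$. As $B$ is convex, every point of $B$ within $2.4$ of $g_0$ is within $1$ of some $g_k$. Place $19\cdot20^{s-k}\mu(g_0,5)$ strategic agents at $g_k$.

Suppose that $g_k$ is the first of these points within distance $1$ of a given non-strategic agent. Apart from the strategic agents at $g_k$, this agent has at most $20^{s-k}\mu(g_0,5)$ neighbors, so it moves to within $0.1$ of $g_k$. Hence at time $t+1$ each agent of $B$ is at distance at most $0.7$ or at least $1.3$ from $g_0$, while $i$ and $j$ are within $0.1$ of $g_0$. Thus $i$ and $j$ have the same neighbors.
\end{proof}

\begin{theorem}
\label{thm_many}
For each $d\ge2$ there is a constant $C_d$ such that, for every norm on $\mathbb{R}^d$ and all $n,m$ with $C_d\sqrt n\le m\le n$, we have $f_d(n,m)\le C_d(n/m)^2$.
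\end{theorem}
\begin{proof}
Apply Lemma~\ref{lemma_cut} and fix a coordinate. It suffices to reduce the corresponding sides of all boxes to at most $1/d$ in $O(\nu^2)$ steps. A box for which this has been achieved is ignored, together with its agents. Put
\[
 \eta=\frac1d,\qquad\delta=\frac{\eta}{(1+2\cdot9^d)\nu},\qquad\varepsilon=\frac1{32\cdot15^d}.
\]
A \emph{cluster} is a maximal set of frozen agents with the same opinion, and its \emph{weight} is its cardinality. It is \emph{low} if its height is less than $\delta$. To a cluster of weight $w$ and height $h$ we assign the \emph{charge} $\max\{0,1-(w+1)h/\eta\}$. Let $\Phi\in[0,n]$ be the total charge.

We proceed in rounds. At the start of a round, let $G$ be a maximal $\frac12$-separated subset of the opinions of the non-frozen non-strategic agents. There are three cases.

\emph{Case (1): $|G|>\varepsilon m$.} At least half of the points $g\in G$ have $\mu(g,5)\le2\cdot21^dn/|G|$. They contain a $10$-separated subset of size $\Omega(|G|)$. At each of its points, Lemma~\ref{lemma_merge} merges two distinct opinions using $O(n/|G|)$ strategic agents. This number is $O(\nu)$, and so it is at most $m$ if $C_d$ is large enough. We can therefore perform $\Omega(|G|/\nu)$ mergers simultaneously, in a round of two steps.

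\emph{Case (2): $|G|\le\varepsilon m$ and there are at least $m/4$ low clusters.} At least $m/8$ of them have weight at most $8\nu$, and hence charge at least $\frac12$. Choose $\lceil m/8\rceil$ of these, and for one step place one strategic agent at the lift of each. Their heights become at least $\eta/(w+1)$, so they lose their charge.

\emph{Case (3): $|G|\le\varepsilon m$ and there are fewer than $m/4$ low clusters.} Apply Lemma~\ref{lemma_cover}, with $\mu=n$, to the union of $G$ and the opinions of the low clusters. After one step all heights are at least $\delta$. This includes the other clusters, whose only outside neighbors have height at least $\eta$. Shorten all boxes by $\delta$.

Fewer than $n$ mergers are possible. So the sum of $|G|$ over all rounds of Case (1) is $O(\nu n)$, and there are $O(\nu n/m)=O(\nu^2)$ such rounds. Case (3) occurs $O(\nu/\delta)=O(\nu^2)$ times.

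To count the rounds of Case (2) we track $\Phi$. Clusters are $1$-separated, so at the end of a round at most $15^d|G|$ of them lie within distance $7$ of $G$. Each has charge at most $1$. All other clusters consist of agents that were frozen at the start of the round. In Case (1) these agents have not moved, because an agent that moves in the first or second step does so from within distance $3.4$ or $5.4$ of $G$, respectively. In Cases (2) and (3) they have only averaged their own opinion with opinions of height at least $\eta$. This does not increase their charge, and neither does a union of clusters. Finally, shortening the boxes adds at most $2n\delta/\eta\le m$ to $\Phi$.

Thus $\Phi$ grows by at most $15^d|G|$ in Case (1) and by at most $2m$ in Case (3). Its total growth is $O(\nu^2m)$. In Case (2) it drops by at least $m/16-m/32=m/32$, so this case also occurs only $O(\nu^2)$ times.
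\end{proof}

Together with Theorem~\ref{thm_lower} we obtain:

\begin{corollary}
For each fixed $d\ge2$, every norm on $\mathbb{R}^d$ and each $\alpha\in(\frac12,1)$, the value $f_d(n,\lceil n^\alpha\rceil)$ is in $\Omega(n^{2-2\alpha}/\ln^2n)$ and in $O(n^{2-2\alpha})$.
\end{corollary}

\section{Conclusion}
\label{sec_conclusion}

In every normed plane, the worst-case optimal convergence time is $(n/m)^{2+o(1)}$. Since the uncontrolled dynamics can take $\Omega(n^3)$ steps \cite{YG}, the first strategic agent improves the worst case by a factor of at least $n^{1-o(1)}$.

The main case left open is $d\ge3$ with fewer than about $\sqrt n$ strategic agents. Our sweep does not extend directly. One agent needs order $\ell^2$ steps to visit a two-dimensional face of side $\ell$, and in that time the backward walk can cross the face. Is $f_3(n,1)=n^{2+o(1)}$ nevertheless, at least for the Euclidean norm? The polygon of Theorem~\ref{thm_lower} needs two dimensions, so our results do not determine the exponent on the line either.

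Our planar bounds differ by a factor of $e^{O((\ln\ln\nu)^2)}$. The loss in the upper bound comes from allowing the agents to gather wherever the strategic agents are working. The logarithm in the lower bound comes from allowing a moving force to stretch one side of the polygon again and again. It would be interesting to know whether the second effect can always be exploited, so that $f_2(n,1)\in o(n^2)$.

\begin{thebibliography}{99}
\small
\bibitem{BBCN} A.~Bhattacharyya, M.~Braverman, B.~Chazelle, and H.~L.~Nguyen, \emph{On the convergence of the Hegselmann--Krause system}, Proc.\ 4th Innovations in Theoretical Computer Science, 2013, 61--66.
\bibitem{DeGroot} M.~H.~DeGroot, \emph{Reaching a consensus}, J.\ Amer.\ Statist.\ Assoc.\ 69 (1974), 118--121.
\bibitem{EB} S.~R.~Etesami and T.~Ba\c{s}ar, \emph{Game-theoretic analysis of the Hegselmann--Krause model for opinion dynamics in finite dimensions}, arXiv:1412.6546.
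\bibitem{campaign} R.~Hegselmann, S.~K\"onig, S.~Kurz, C.~Niemann, and J.~Rambau, \emph{Optimal opinion control: the campaign problem}, J.\ Artif.\ Soc.\ Soc.\ Simul.\ 18 (2015), no.~3.
\bibitem{HK} R.~Hegselmann and U.~Krause, \emph{Opinion dynamics and bounded confidence: models, analysis and simulation}, J.\ Artif.\ Soc.\ Soc.\ Simul.\ 5 (2002), no.~3.
\bibitem{John} F.~John, \emph{Extremum problems with inequalities as subsidiary conditions}, Studies and Essays Presented to R.~Courant, Interscience, 1948, 187--204.
\bibitem{Kurz} S.~Kurz, \emph{Optimal control of the convergence time in the Hegselmann--Krause dynamics}, arXiv:1411.4814.
\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri, \emph{Classical Banach Spaces I}, Springer, 1977.
\bibitem{Mar} A.~Martinsson, \emph{An improved energy argument for the Hegselmann--Krause model}, arXiv:1501.02183.
\bibitem{MT} S.~Mohajer and B.~Touri, \emph{On convergence rate of scalar Hegselmann--Krause dynamics}, arXiv:1211.4189.
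\bibitem{PP} A.~Paolucci and C.~Pignotti, \emph{On the control of the Hegselmann--Krause model with leadership and time delay}, arXiv:2105.14248.
\bibitem{WH} E.~Wedin and P.~Hegarty, \emph{A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann--Krause bounded confidence dynamics}, arXiv:1406.0769.
\bibitem{WCB} S.~Wongkaew, M.~Caponigro, and A.~Borz\`{\i}, \emph{On the control through leadership of the Hegselmann--Krause opinion formation model}, Math.\ Models Methods Appl.\ Sci.\ 25 (2015), 565--585.
\bibitem{YG} Q.~Ye and A.~Goel, \emph{A Hegselmann--Krause chain with cubic freezing time}, arXiv:2612.23998.
\end{thebibliography}

\end{document}
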